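# Sample size thresholds for the existence of the reduced rank empirical likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood under a rank constraint is studied when the number $q$ of responses is proportional to the sample size $n$, with the number $p$ of predictors and the rank $r$ fixed. For continuous, bounded, elliptical predictors and continuous i.i.d. symmetric errors, we find how many observations are needed for the empirical likelihood to be positive at some parameter value. In mean regression with sub-Gaussian errors the threshold is $2(p-r)q$, on the whole parameter space. In median regression, with an error density that is positive and Lipschitz near zero, it is $\max\{p+1,\,2(p-r)\}\,q$ on neighbourhoods of the truth of radius between $(\log n/n)^{1/2}$ and $n^{-1/4}$. If $2r\ge p-1$ and the errors are unbounded, the same threshold holds for every fixed radius. The term $p+1$ is caused by the discreteness of the estimating function.

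*Keywords:* Convex hull condition; Empirical likelihood; Median regression; Phase transition

## 1. Introduction

Since Anderson (1951), a rank constraint has been a standard way of economizing on parameters in a regression with many responses. The model is
$$\mathbf y=\boldsymbol\alpha+\mathbf B^{T}\mathbf x+\mathbf e,\qquad \operatorname{rank}(\mathbf B)\le r, \tag{1}$$
with $\mathbf y\in R^q$ and $\mathbf x\in R^p$. Feng, Lian and Zhu (2016) fit it by maximizing the empirical likelihood (Owen, 1988; Qin and Lawless, 1994) under the constraint. For fixed dimensions they treat smooth and non-smooth estimating equations together, and show that the maximum empirical likelihood estimator (MELE) is more efficient than simpler estimators.

We ask how far this approach can be pushed as $q$ grows. Any extension of the theory must stop where the empirical likelihood vanishes identically, since the MELE is then undefined. Let $n/q\to\kappa$, with $p$ and $r$ fixed. For bounded elliptical predictors and i.i.d. symmetric errors, under the regularity conditions stated below, the critical values of $\kappa$ are
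$$2(p-r)\ \text{ for mean regression},\qquad \max\{p+1,\,2(p-r)\}\ \text{ for median regression}.$$
The first is global. The second refers to the neighbourhoods of the truth specified in Theorem 2. Thus a more parsimonious model can need more data. Smooth and non-smooth equations also part company: for $r=p-1$ the former need $2q$ observations and the latter $(p+1)q$.

That the empirical likelihood may vanish identically was shown through examples by Grendár and Judge (2009) and Bergsma et al. (2012). At a single parameter value, Tsao (2004) bounded the probability of positivity using the formula of Wendel (1962), whose transition occurs at two observations per equation. Füredi (1986) obtained that transition for random signs, and Oymak and Tropp (2018) proved universality of such transitions for matrices with independent entries. Related thresholds are known for logistic regression (Candès and Sur, 2020) and ellipsoid fitting (Misiakiewicz and Wen, 2026). The high-dimensional theories of Hjort et al. (2009) and Chen et al. (2009) use $o(n)$ equations, while Chang et al. (2018) add penalties. These results do not cover the present problem. Here the number of free parameters is proportional to $n$, the constraint is not convex, and the estimating function is a Kronecker product that may be discontinuous in the parameter.

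Section 2 gives two general results on positive weights. Section 3 applies them to mean and median regression, Section 4 contains examples, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Empirical likelihood with many responses

Fix $p\ge1$ and $0\le r\le p$, put $d=p+1$, and let $n/q\to\kappa\in(0,\infty)$. Let $Z$ be the $n\times d$ matrix with rows $z_i^T=(1,x_i^T)$. The parameter is the $d\times q$ matrix $\theta$ with columns $\theta_k=(\alpha_k,\beta_k^T)^T$, where $\mathbf B=(\beta_1,\dots,\beta_q)$. We observe $y_{ik}=z_i^T\theta_{0k}+e_{ik}$. The true value $\theta_0$ is non-random, may depend on $n$, and is arbitrary subject to $\operatorname{rank}(\mathbf B_0)\le r$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Our standing conditions are the following.

**(C1)** The $x_i$ are i.i.d. from a fixed elliptically symmetric distribution with a density and bounded support.

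**(C2)** The $e_{ik}$ are i.i.d., are independent of the $x_i$, and have a fixed density $f$ symmetric about zero.

The estimating functions are $z_i\psi(y_{ik}-z_i^T\theta_k)$, $k\le q$. For the mean, $\psi(t)=t$. For the median, $\psi(t)=1-2I\{t\le0\}$. Up to a constant factor these are the equations of Feng et al. (2016). Let $\Psi(\theta)$ be the $n\times q$ matrix with entries $\psi(y_{ik}-z_i^T\theta_k)$. The empirical likelihood ratio is
$$EL(\theta)=\sup\Big\{\prod_i nw_i:\ w_i\ge0,\ \sum_iw_i=1,\ Z^T\operatorname{diag}(w)\Psi(\theta)=0\Big\},$$
with $\sup\emptyset=0$. Hence $EL(\theta)>0$ if and only if
$$Z^T\operatorname{diag}(w)\Psi(\theta)=0\quad\text{for some } w\in(0,\infty)^n. \tag{2}$$

The first result is a form of Wendel's transition for Kronecker products. It has quantitative margins, which will allow us to move $\theta$ in a data-dependent way. Let $\mathcal L_\ell$ be the set of $d\times\ell$ matrices with orthonormal columns.

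**Proposition 1.** *Assume (C1) and let $1\le\ell\le d$. Let $S$ be an $n\times q$ matrix with rows $s_i^T$, independent of $Z$, whose entries are i.i.d. from a fixed symmetric sub-Gaussian law with variance one. In each case below there is a constant $c>0$ such that the assertion holds with probability tending to one.*

*(a) If $\kappa>2\ell$ and $L\in\mathcal L_\ell$ is non-random, then $L^TZ^T\operatorname{diag}(w)S=0$ for some $w\in[c,1]^n$.*

*(b) Suppose $\kappa<2\ell$, and let $\Pi$ be a non-random orthogonal projection in $R^q$ whose kernel has dimension at most $d$. Then for all $L\in\mathcal L_\ell$ and all $w\ge0$, the matrix $W=\operatorname{diag}(w)ZL$ satisfies $|W^TS\Pi|\ge c\sqrt n\,|W|$.*

*(c) If $\kappa>d$ and $A$ is fixed, then $\sum_i|z_i^T\Lambda s_i-z_i^TQz_i|\ge cn$ for all $\Lambda\in R^{d\times q}$ with $|\Lambda|=1$ and all $Q\in R^{d\times d}$ with $|Q|\le A$.*

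The second result is specific to estimating functions with finitely many values, such as those for quantiles.

**Proposition 2.** *Suppose the $x_i$ are i.i.d. with a density and $\psi$ takes finitely many values. Almost surely, every $\theta$ with $EL(\theta)>0$ satisfies*
$$n>(p+1)\operatorname{rank}\Psi(\theta).$$

The number of parameters does not enter this inequality. They serve only to select one of finitely many matrices $\Psi$, and the weights must then solve all the equations exactly.

## 3. Mean regression and median regression

For $0<\eta\le\infty$ define
$$\Theta(\eta)=\{\theta:\operatorname{rank}(\mathbf B)\le r,\ \max_k|\theta_k-\theta_{0k}|\le\eta\},$$
and let $\mathcal E(\eta)$ be the event that $EL(\theta)>0$ for some $\theta\in\Theta(\eta)$.

### 3.1. Mean regression

**Theorem 1.** *Let $\psi(t)=t$. Assume (C1), (C2) and that the errors are sub-Gaussian. Then*
$$P\{\mathcal E(\infty)\}\to\begin{cases}1,&\kappa>2(p-r),\\ 0,&\kappa<2(p-r).\end{cases}$$

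Without the constraint, $EL$ equals one at the least squares estimator. So for $\kappa<2(p-r)$ the empirical likelihood ratio statistic for the rank is infinite with probability tending to one. The test then rejects the true hypothesis, whatever finite critical value is used.

### 3.2. Median regression

Here $EL$ takes finitely many values for a given sample, so on $\mathcal E(\eta)$ it attains a positive maximum over $\Theta(\eta)$.

**Theorem 2.** *Let $\psi(t)=1-2I\{t\le0\}$. Assume (C1), (C2), $f(0)>0$ and that $f$ is Lipschitz near zero. Put*
$$\kappa^*=\max\{p+1,\ 2(p-r)\}.$$

*(a) If $\kappa>\kappa^*$ and $\eta_n(n/\log n)^{1/2}\to\infty$, then $P\{\mathcal E(\eta_n)\}\to1$.*

*(b) If $\kappa<\kappa^*$ and $\eta_n=o(n^{-1/4})$, then $P\{\mathcal E(\eta_n)\}\to0$. If $\kappa<\kappa^*$ and $f$ is constant near zero, then $P\{\mathcal E(\eta)\}\to0$ for some fixed $\eta>0$.*

*(c) If $\kappa<p+1$ and the errors have unbounded support, then $P\{\mathcal E(\eta)\}\to0$ for every fixed $\eta<\infty$.*

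The radius $(\log n/n)^{1/2}$ is the order of the largest of $q$ independent root-$n$ errors. Above the threshold there are points of positive empirical likelihood at this natural distance from the truth. Below it, every estimator that respects the rank constraint and has uniform error $o_p(n^{-1/4})$ has empirical likelihood zero with probability tending to one.

## 4. Examples

Take normal errors, so that both theorems apply to the same data. Proposition 1(a) and (b), with $L$ and $\Pi$ identity matrices, show that the threshold for $EL(\theta_0)>0$ is $2(p+1)$ for either $\psi$. For $p=5$ the critical values of $n/q$ are as follows.

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Mean regression (Theorem 1) | 10 | 8 | 6 | 4 | 2 | 0 |
| Median regression (Theorem 2) | 10 | 8 | 6 | 6 | 6 | 6 |
| Positivity at $\theta_0$ | 12 | 12 | 12 | 12 | 12 | 12 |

For $r\ge2$ the second row holds for every fixed radius, by Theorem 2(a) and (c). The next example shows that finiteness of the radius cannot be dropped from Theorem 2(c).

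**Proposition 3.** *Consider median regression with $p=r=1$, predictors uniform on $[-1,1]$ and standard normal errors. For every $\kappa>0$, $\liminf P\{\mathcal E(\infty)\}>0$.*

The solution is spurious. All $q$ fitted lines are nearly vertical and pass close to the two closest design points.

## 5. Discussion

Under our conditions, the thresholds bound any extension of the results of Feng et al. (2016) to many responses. They concern positivity only, and we do not claim that the maximizer is efficient above them. They also concern the unmodified empirical likelihood. Adding artificial observations (Chen et al., 2008) restores existence, and smoothing $\psi$ removes the hypothesis of Proposition 2.

One range is not settled globally. For median regression with $p+1\le\kappa<2(p-r)$, we exclude solutions only in the neighbourhoods of Theorem 2(b). Exact thresholds for other quantiles and for dependent responses are also open.

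## Appendix A. Proofs

### A.1. Preliminaries

Positive constants $c,C$ may change from line to line. Let $R$ bound $|z_i|$. An event is *overwhelming* if it has probability at least $1-e^{-cn}$ for large $n$.

Call an array $a_1,\dots,a_n\in R^\ell$ with $|a_i|\le R$ *diffuse* if for every $\varepsilon>0$ there is $\gamma(\varepsilon)>0$ such that, for large $n$,
$$\#\{i:|h^Ta_i|\le\gamma(\varepsilon)\}\le\varepsilon n\quad\text{for all unit } h .$$
This implies $\sum_{i\in J}a_ia_i^T\succeq c_\delta nI$ whenever $|J|\ge\delta n$.

Since $x_1$ has a density, compactness of the sphere gives $\sup_{|h|=1}P(|h^Tz_1|\le\gamma)\to0$ as $\gamma\to0$. By the uniform law of large numbers for slabs, $(z_i)$ is almost surely diffuse, with non-random $\gamma(\cdot)$. The same is then true, uniformly in $L\in\mathcal L_\ell$, of $(L^Tz_i)$ and of
$$a_i(L)=L^Tz_i/|L^Tz_i|,$$
where $a_i(L)$ is a fixed unit vector if $L^Tz_i=0$.

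In A.1–A.3 we condition on the design and fix a diffuse array. Constants depend on the array only through $R$ and $\gamma(\cdot)$, and all bounds are uniform over the arrays just listed.

Put $m=\ell q$ and identify $\lambda\in R^m$ with an $\ell\times q$ matrix $\Lambda$. Define the $n\times m$ matrix $G$ by
$$(G\lambda)_i=a_i^T\Lambda s_i,\qquad\text{so that}\qquad G^Tv=\sum_iv_ia_is_i^T .$$
The event $\|S\|\le C\sqrt n$ is overwhelming, and on it $\|G\|\le C\sqrt n$. We use this in every approximation by a net. Nets are taken inside the set being covered.

Let $\mathcal H\subset R^n$ and $\mathcal R\subset R^m$ be subspaces of bounded dimension that do not depend on $S$. Let $\mathcal B=\{b\in\mathcal H:|b|\le A'\sqrt n\}$, with $A'$ fixed.

A nonzero $v\in R^\nu$ is *$\delta$-spread* if at least $\delta\nu$ of its coordinates have modulus at least $\delta|v|/\sqrt\nu$. Treating spread and non-spread vectors separately is the method of Litvak et al. (2005) and Rudelson and Vershynin (2008).

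**Lemma 1.** *There are $\delta_0,c_0>0$ for which the following are overwhelming.*

*(i) For every unit $\lambda$ that is not $\delta_0$-spread and every $b\in\mathcal B$, at least $c_0n$ coordinates of $G\lambda$ are at least $c_0$, and at least $c_0n$ coordinates of $G\lambda-b$ have modulus at least $c_0$.*

*(ii) If all $|a_i|=1$, then $\operatorname{dist}(G^Tv,\mathcal R)\ge c_0\sqrt n$ for every unit $v$ that is not $\delta_0$-spread.*

**Proof.** (i) Fix a unit $\lambda$ and $b$. We have $\sum_i|\Lambda^Ta_i|^2\ge cn$, with bounded terms, so at least $cn$ of the independent variables $(G\lambda)_i$ have variance at least $c$. By symmetry and the Paley–Zygmund inequality, each of these exceeds some $c_1>0$ with probability at least $c_1$, and falls below $-c_1$ with the same probability. By Hoeffding's inequality both assertions hold for this pair, with some constant $c_2$, outside probability $e^{-c_3n}$.

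A unit vector in $R^m$ that is not $\delta$-spread is within $\delta$ of a vector with fewer than $\delta m$ nonzero coordinates. Hence the pairs $(\lambda,b/\sqrt n)$ have a $C\delta$-net of size $\exp\{Cn\delta\log(1/\delta)\}$. For small $\delta$ the union bound applies. Passing from a net point to a nearby pair changes at most $C\delta^2n/c_2^2\le c_2n/2$ coordinates by more than $c_2/2$.

(ii) For a fixed unit $v$ there is $j$ with $\sum_iv_i^2a_{ij}^2\ge1/\ell$. The $q$ coordinates $\sum_iv_ia_{ij}s_{ik}$ of $G^Tv$ are then independent, with variance at least $1/\ell$. The point of $\mathcal R$ nearest to $G^Tv$ has norm at most $C\sqrt n$. So the argument of (i) applies. ∎

**Lemma 2.** *For all $\delta,\varepsilon>0$ there is $t\in(0,1)$ for which the following are overwhelming.*

*(i) For every $\delta$-spread unit $\lambda$ and every $b\in\mathcal B$, fewer than $m+\varepsilon n$ coordinates of $G\lambda-b$ have modulus at most $t$.*

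*(ii) For every $\delta$-spread unit $v$ with $\operatorname{dist}(G^Tv,\mathcal R)\le t\sqrt n$, fewer than $n-m+\varepsilon n$ coordinates of $v$ have modulus at most $t/\sqrt n$.*

**Proof.** Constants in this proof do not depend on $t$. Let $\xi_j$ be independent copies of $s_{11}$. Suppose that vectors $g_j\in R^\nu$, with $\nu$ fixed, include a subfamily with $|g_j|\le C/\sqrt n$ and $cI\preceq\sum g_jg_j^T\preceq CI$. Condition on the remaining terms and apply the Berry–Esseen theorem for convex sets (Bentkus, 2005), whose error is $O(n^{-1/2})$. For each fixed $t'>0$ and large $n$ this gives
$$\sup_yP\Big(\Big|\sum_jg_j\xi_j-y\Big|\le t'\Big)\le (Ct')^{\nu}. \tag{3}$$

(i) Fix a $\delta$-spread unit $\lambda$. There is a set $J$ of at least $\delta q/2$ columns with $\delta/\sqrt m\le|\Lambda_k|\le(2/(\delta q))^{1/2}$. By diffuseness, the inequality $|a_i^T\Lambda_k|\le\gamma(\varepsilon/8)|\Lambda_k|$ holds for at most a fraction $\varepsilon/8$ of the pairs $(i,k)$ with $k\in J$. So for all but $\varepsilon n/4$ rows $i$ it holds for at most half of the $k\in J$. Call these rows good for $\lambda$. For a good row, (3) applies to $(G\lambda)_i$ with $\nu=1$.

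The pairs $(\lambda,b/\sqrt n)$ have a $t$-net of size $(C/t)^{m+C}$. Moving to the nearest net point changes all but $\varepsilon n/4$ coordinates of $G\lambda-b$ by at most $Ct$. So if (i) fails, some net point has at least $m+\varepsilon n/2$ good rows with $|(G\lambda-b)_i|\le Ct$. This has probability at most
$$(C/t)^{m+C}\,2^n\,(Ct)^{m+\varepsilon n/2},$$
which is below $e^{-n}$ for small $t$.

(ii) Take $t<\delta$. If $v$ violates the assertion, set its coordinates of modulus at most $t/\sqrt n$ to zero. The resulting $v'$ has norm at most one, at most $m-\varepsilon n$ nonzero coordinates, and at least $\delta n$ coordinates of modulus at least $\delta/\sqrt n$. Also $|G^Tv'-b|\le Ct\sqrt n$ for some $b\in\mathcal R$ with $|b|\le C\sqrt n$.

The pairs $(v',b/\sqrt n)$ with these size and support properties have a $t$-net of size $2^n(C/t)^{m-\varepsilon n+C}$. At a net point, at least $\delta n/2$ coordinates satisfy $\delta\le\sqrt n|v_i'|\le(2/\delta)^{1/2}$. By diffuseness, (3) applies with $\nu=\ell$ to each of the $q$ independent columns $\sum_iv_i'a_is_{ik}$ of $G^Tv'$. If (ii) fails, then at some net point all but $\varepsilon n/(2\ell)$ of these columns are within $Ct$ of the corresponding columns of $b$. This has probability at most
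$$2^n(C/t)^{m-\varepsilon n+C}\,2^q\,(Ct)^{m-\varepsilon n/2},$$
which is again below $e^{-n}$ for small $t$. ∎

### A.2. Subspaces that nearly meet the positive orthant

The next lemma turns an almost nonnegative vector into one with mostly positive coordinates. Its use of a vertex is in the spirit of the rounding argument of Beck and Fiala (1981).

**Lemma 3.** *Let $\varepsilon,t\in(0,1)$ and let $D$ be real with $0<D+\varepsilon n\le n$. Call a vector in $R^n$ thick if fewer than $D+\varepsilon n$ of its coordinates have modulus at most $t$. Let $K'$ be a subspace of dimension at least $D-\varepsilon n$. Suppose that every $v\in K'\cap[-1,1]^n$ with at least $\varepsilon n$ coordinates equal to $\pm1$ is thick.*

*If $u$ is thick and at most $\varepsilon n$ of its coordinates are at most $-\varepsilon t^2$, then $u+K'$ contains a vector with at most $5\varepsilon n+1$ nonpositive coordinates.*

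**Proof.** Choose $I\supset\{i:|u_i|\le t\}$ with $|I|=\lceil D+\varepsilon n\rceil$. Let $v$ be a vertex maximizing $\sum_{i\in I}v_i$ over the polytope
$$\{v\in K':\ -t\le v_i\le\varepsilon t\ \ (i\in I),\quad |v_i|\le1\ \ (i\notin I)\}.$$
At least $\dim K'$ coordinates of $v$ are at an endpoint of their range. Since $v$ is not thick, fewer than $\varepsilon n$ of these lie outside $I$. The polytope contains zero, so $\sum_Iv_i\ge0$, and therefore at most $\varepsilon n$ coordinates in $I$ equal $-t$. It follows that $v_i=\varepsilon t$ for all but $4\varepsilon n+1$ indices in $I$.

Now let $u_i>-\varepsilon t^2$. If $i\notin I$, then $u_i>t$ and $u_i+tv_i>0$. If $i\in I$ and $v_i=\varepsilon t$, then again $u_i+tv_i>0$. So $u+tv$ is the required vector. ∎

**Lemma 4.** *Let $\rho<1/2$, and let $K$ be a random subspace of $R^n$ whose law is invariant under sign changes of the coordinates. For all sufficiently small $\varepsilon$, depending only on $\rho$, the following is overwhelming: if $\dim K\le\rho n$, then every vector of $K$ has more than $6\varepsilon n$ nonpositive coordinates.*

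**Proof.** By Schläfli's count (Wendel, 1962; Cover, 1965), a $j$-dimensional subspace of $R^\nu$ meets at most $2\sum_{i<j}\binom{\nu-1}{i}$ open orthants. Fix a set of $\nu=n-\lfloor6\varepsilon n\rfloor$ coordinates. By invariance, the probability that $\dim K\le\rho n$ and some vector of $K$ is positive on this set is at most $P\{\mathrm{Bin}(\nu-1,1/2)\le\rho n\}$. This is at most $e^{-cn}$, with $c$ independent of small $\varepsilon$. There are at most $\exp\{Cn\varepsilon\log(1/\varepsilon)\}$ such sets. ∎

### A.3. Proof of Proposition 1

**(a)** Take $a_i=L^Tz_i$, $D=m$ and $K=G(R^m)$. The law of $K$ is sign invariant because the $s_i$ are independent and symmetric. Choose $\rho\in(\ell/\kappa,1/2)$, and $\varepsilon<1/2$ as in Lemma 4.

By the theorem of Kashin (1977), there is a non-random subspace $V\subset R^m$ of codimension at most $\varepsilon n$ on which $\sum_j|\lambda_j|\ge c\sqrt m\,|\lambda|$. A unit vector that is not $\delta$-spread has $\sum_j|\lambda_j|\le(\sqrt\delta+\delta)\sqrt m$. So all nonzero vectors of $V$ are $\delta$-spread for some fixed $\delta\le\delta_0$.

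Let $t_1$ be given by Lemma 2(i) with $b=0$, and put $K'=GV$. That lemma shows that $G$ is injective on $V$, so $\dim K'\ge D-\varepsilon n$. If $G\lambda\in K'$ has $\varepsilon n$ coordinates equal to $\pm1$, then $|\lambda|\ge\sqrt\varepsilon/C$, where we may take $C\ge1$. Hence $G\lambda$ is thick for $t=t_1\sqrt\varepsilon/C$.

Let $\lambda$ be any $\delta_0$-spread unit vector. Then $u=-G\lambda$ is thick and $u+K'\subset K$. By Lemmas 3 and 4, more than $\varepsilon n$ coordinates of $G\lambda$ must be at least $\varepsilon t^2$. Together with Lemma 1(i), this gives $\sum_i(G\lambda)_i^+\ge c_1n$ for every unit $\lambda$. For small $c$ it follows that
$$\max_{w\in[c,1]^n}w^TG\lambda\ \ge\ c_1n-cCn>0\quad\text{for every unit }\lambda .$$
So no hyperplane separates zero from the compact convex set $G^T[c,1]^n$, and this set contains zero.

**(b)** First fix a diffuse array of unit vectors. Let $\mathcal R=\{\Lambda:\Lambda\Pi=0\}$ and $Tv=n^{-1/2}(G^Tv)\Pi$. Thus $|Tv|=n^{-1/2}\operatorname{dist}(G^Tv,\mathcal R)$. We claim that the event
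$$|Tv|\ge c|v|\quad\text{for all } v\ge0 \tag{4}$$
is overwhelming. By Lemma 1(ii), only $\delta_0$-spread $v$ need attention. If $\kappa<\ell$, choose $\varepsilon$ with $n-m+\varepsilon n<0$ for large $n$. Then (4) follows from Lemma 2(ii).

Let $\ell\le\kappa<2\ell$ and put $D=n-m$. Choose $\rho\in(1-\ell/\kappa,1/2)$. Choose $\varepsilon$ small enough for Lemma 4 and for $D+2\varepsilon n+2\le\rho n$. Let $t_1$ be given by Lemma 2(ii) with $\delta=\min(\delta_0/2,\varepsilon)$.

Let $K'=\ker T$, and let $K\supset K'$ be the sum of the eigenspaces of $T^TT$ with eigenvalues at most $t_1^2$. Then $\dim K'\ge D$ and the law of $K$ is sign invariant. By Lemma 2(ii),
$$\text{each $\delta$-spread } v\in K \text{ has fewer than } D+\varepsilon n \text{ coordinates with } |v_i|\le t_1|v|/\sqrt n. \tag{5}$$
A vector in $[-1,1]^n$ with at least $\varepsilon n$ coordinates equal to $\pm1$ is $\delta$-spread and has norm at least $\sqrt{\varepsilon n}$. So $K'$ satisfies the hypothesis of Lemma 3 with $t=t_1\sqrt\varepsilon/2$.

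We also have $\dim K\le D+2\varepsilon n+2$. Otherwise the vectors of $K$ that vanish on the first $\lceil D+\varepsilon n\rceil$ coordinates would form a space of dimension at least $\varepsilon n$. A vertex of its intersection with $[-1,1]^n$ would contradict (5).

Suppose that $v\ge0$ is $\delta_0$-spread, $|v|=\sqrt n$ and $|Tv|<c|v|$. Its projection $u$ on $K$ satisfies $|u-v|\le c\sqrt n/t_1$. For small $c$, the vector $u$ is therefore $(\delta_0/2)$-spread, has norm at least $\sqrt n/2$, and has at most $\varepsilon n$ coordinates at most $-\varepsilon t^2$. By (5) it is thick. Lemma 3 now produces a vector of $K$ that Lemma 4 excludes. This proves (4).

It remains to obtain uniformity in $L$. Let $\mathcal N$ be a finite $\zeta$-net of the unit sphere in $R^\ell$, with $\zeta$ small. For each $L$ record the signs of $(h-h')^TL^Tz_i$, for $h,h'\in\mathcal N\cup\{0\}$ and $i\le n$. These are $O(n)$ linear forms in $d\ell$ variables, so the number of records is polynomial in $n$. By the union bound, (4) holds simultaneously for the arrays $a_i(L')$, with one representative $L'$ for each record.

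If $L$ and $L'$ have the same record, then $a_i(L)$ and $a_i(L')$ share a nearest point of $\mathcal N$. So they differ by at most $2\zeta$. The rows of $W$ are $v_ia_i(L)^T$, where $v_i=w_i|L^Tz_i|\ge0$ and $|v|=|W|$. Hence
$$|W^TS\Pi|\ge(c-2\zeta C)\sqrt n\,|W|.$$
As $c$ does not depend on $\zeta$, a small $\zeta$ gives (b).

**(c)** Take $a_i=z_i$ and $\mathcal H=\{(z_i^TQz_i)_{i\le n}:Q\in R^{d\times d}\}$. Apply Lemma 1(i) to the $\lambda$ that are not $\delta_0$-spread. To the others apply Lemma 2(i) with $\varepsilon=(1-d/\kappa)/2$, which leaves at least $\varepsilon n/2$ coordinates of modulus greater than $t$. ∎

### A.4. Proof of Proposition 2

Only finitely many matrices can occur as $\Psi(\theta)$. Fix one of them, of rank $j$. If (2) holds with $\sum w_i=1$, then all $d$ columns of $\operatorname{diag}(w)Z$ lie in $\ker\Psi^T$, and the first column is positive with sum one. The matrices with these properties form an open subset of an affine space of dimension $d(n-j)-1$, or the empty set.

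The design $(x_1,\dots,x_n)\in R^{np}$ is recovered by dividing each row by its first entry, which is a smooth map. Its image is a null set when $d(n-j)-1<np$, that is, when $n\le dj$. ∎

### A.5. Proof of Theorem 1

Put $\ell=p-r$ and $\Delta=\theta-\theta_0$. Two reductions will serve for both theorems.

*Reduction for existence.* An invertible affine change of $x$ preserves (2) and the rank constraint, and changes $|\Delta_k|$ by a bounded factor. We may therefore assume that $x$ is spherically symmetric and, after a rotation, that the last $\ell$ rows of $\mathbf B_0$ vanish. Write $z_i^T=(u_i^T,a_i^T)$ with $u_i\in R^{r+1}$ and $a_i\in R^\ell$. Then $(u_i,-a_i)$ has the law of $(u_i,a_i)$. Any $\Delta$ whose last $\ell$ rows vanish respects the rank constraint.

*Reduction for non-existence.* Let $\Pi$ project on the orthogonal complement of the row space of $\theta_0$. Given $w>0$ and $\theta\in\Theta(\infty)$, we have $\operatorname{rank}\theta\le r+1$. So for $\ell\ge1$ there is $L\in\mathcal L_\ell$ with $L^TZ^T\operatorname{diag}(w)Z\theta=0$. Then $W=\operatorname{diag}(w)ZL$ satisfies
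$$W^TZ\Delta\Pi=0. \tag{6}$$
Moreover $W\ne0$, since $Z$ almost surely has full column rank.

Suppose $\kappa<2\ell$. Rescale so that the errors have variance one, and let $S=(e_{ik})$. Then $\Psi(\theta)=S-Z\Delta$. Equations (2) and (6) give $W^TS\Pi=0$, which Proposition 1(b) excludes with probability tending to one.

Suppose $\kappa>2\ell$. If $\ell=0$, least squares solves (2). Otherwise consider the i.i.d. matrices $a_i(e_i^T,u_i^T)$, in a space of dimension $\ell(q+r+1)$. They are symmetric about zero. They give probability zero to every hyperplane through zero, because a nonzero linear form in them is a nonzero polynomial in $(x_i,e_i)$. By Wendel's theorem, zero is interior to their convex hull with probability
$$P\{\mathrm{Bin}(n-1,1/2)\ge\ell(q+r+1)\}\to1.$$
On that event there is $w>0$ with $\sum w_ia_ie_i^T=0$ and $\sum w_ia_iu_i^T=0$. Let the first $r+1$ rows of $\Delta$ be $(\sum w_iu_iu_i^T)^{-1}\sum w_iu_ie_i^T$, and let the others be zero. Then (2) holds. ∎

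### A.6. Proof of Theorem 2

Now let $S=\Psi(\theta_0)$, a matrix of independent fair signs. Define $N(\Delta)$ by
$$\Psi(\theta)=S-2f(0)Z\Delta+N(\Delta). \tag{7}$$

**Lemma 5.** *For every $\varepsilon>0$ there is $\eta>0$ such that, with probability tending to one,*
$$n^{-1/2}\|N(\Delta)\|\le\varepsilon+C_f\Big(\sum_k|\Delta_k|^4\Big)^{1/2}\quad\text{whenever }\max_k|\Delta_k|\le\eta .$$
*The constant $C_f$ does not depend on $\varepsilon$, and is zero if $f$ is constant near zero.*

**Proof.** Condition on the design. Since $E\psi(e_{11}-t)=-2f(0)t+O(t^2)$, the second term bounds $n^{-1/2}|EN(\Delta)|$. To treat the centred part, fix a unit $v\in R^n$ and put
$$\phi_{ik}(h)=\psi(e_{ik}-z_i^Th)-\psi(e_{ik}),\qquad Y_k=\sup_{|h|\le\eta}\Big|\sum_iv_i\{\phi_{ik}(h)-E\phi_{ik}(h)\}\Big| .$$
We have $|\phi_{ik}|\le2I_{ik}$, where $I_{ik}=I\{|e_{ik}|\le R\eta\}$. The mean $\pi_\eta$ of $I_{ik}$ tends to zero with $\eta$.

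Let $\mu,M>0$. The indices with $\mu|v_i|>M$ contribute at most $4\mu^2/M$ to $\mu Y_k$. Let $Y_k'$ be the supremum formed from the other indices, and let $\sum'$ denote summation over them.

The sign vectors $(\psi(e_{ik}-z_i^Th))_i$ form a class of VC dimension at most $d$. After symmetrization, Dudley's entropy bound shows that, given the errors, the supremum has sub-Gaussian norm at most $C(\sum'v_i^2I_{ik})^{1/2}$ (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). Using $e^x-1\le xe^x$, we get
$$Ee^{\mu Y_k'}\le2E\exp\Big(C\mu^2{\sum}'v_i^2I_{ik}\Big)\le2\exp\big(C\pi_\eta e^{CM^2}\mu^2\big).$$
Choose $M$ large and then $\eta$ small. Then $Ee^{\mu Y_k}\le2e^{\varepsilon^2\mu^2}$ for all $\mu>0$, and hence $E\exp\{Y_k^2/(8\varepsilon^2)\}\le3$.

The $Y_k$ are independent, so $P(\sum_kY_k^2>C\varepsilon^2n)\le3^qe^{-Cn/8}$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^n$ points. This gives $\sup_\Delta\|N(\Delta)-EN(\Delta)\|\le C\varepsilon\sqrt n$ with probability tending to one, where $C$ depends only on $\kappa$. Rescale $\varepsilon$. ∎

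**Lemma 6.** *Let $\beta<\min(1,1/\kappa)$ be positive, and suppose $\pi=P(e_{11}>R\eta)>0$. With probability tending to one, $\operatorname{rank}\Psi(\theta)>\lfloor\beta n\rfloor-\lceil\sqrt n\rceil$ for all $\theta\in\Theta(\eta)$.*

**Proof.** Condition on the design and keep the first $\lfloor\beta n\rfloor$ columns. Write $\sigma_k(h)=(\psi(e_{ik}-z_i^Th))_i$. For fixed $h$ with $|h|\le\eta$, its coordinates are independent and take each sign with probability at least $\pi$.

Fix a subspace $V$ of dimension at most $\beta n$ and a set $I$ of $\lfloor\varepsilon n\rfloor$ indices. For elements of $V$, some set of at most $\beta n$ coordinates outside $I$ determines all other coordinates outside $I$. So $\sigma_k(h)$ agrees with an element of $V$ outside $I$ with probability at most $(1-\pi)^{(1-\beta-\varepsilon)n}$. This is the argument of Odlyzko (1988). For small $\varepsilon$ the union over $I$ still has probability at most $e^{-cn}$.

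Take a fixed finite $\zeta$-net of $\{|h|\le\eta\}$, where $\sup_yP(|e_{11}-y|\le R\zeta)\le\varepsilon/2$. By Hoeffding's inequality it is overwhelming that every $\sigma_k(h)$ differs in at most $\varepsilon n$ coordinates from its value at a net point. Hence
$$P\{\sigma_k(h)\in V\text{ for some }|h|\le\eta\}\le e^{-cn}.$$

If the conclusion fails, some $j=\lceil\sqrt n\rceil$ of the retained columns of $\Psi(\theta)$ lie in the span of the others. Given the errors in those other columns, Sauer's lemma leaves at most $(n+1)^{dn}$ possibilities for that span. By independence of the columns, the probability of failure is at most $2^n(n+1)^{dn}e^{-cnj}\to0$. ∎

**Proof of (c).** Since $\kappa<d$ and $d\ge2$, we can take $\beta>1/d$ in Lemma 6. With probability tending to one, $d\operatorname{rank}\Psi(\theta)>n$ throughout $\Theta(\eta)$. Proposition 2 then gives $EL=0$ there.

**Proof of (b).** If $\kappa<d$, the preceding argument applies to a small fixed $\eta$, because $P(e_{11}>R\eta)>0$ for small $\eta$.

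Otherwise $\kappa<2\ell$. Suppose (2) holds at $\theta$. By (6) and (7), $W^TS\Pi=-W^TN(\Delta)\Pi$. Proposition 1(b) then forces $\|N(\Delta)\|\ge c\sqrt n$. Apply Lemma 5 with $\varepsilon=c/2$. It excludes this inequality on $\Theta(\eta_n)$, since $q\eta_n^4\to0$. If $C_f=0$, it excludes it on $\Theta(\eta)$ for a fixed $\eta$.

**Proof of (a).** We use the reduction for existence in A.5. We first solve (2) approximately and then correct the weights.

*Step 1: preliminary weights.* By Proposition 1(a), the convex set
$$\Big\{w\in[c,1]^n:\sum_iw_ia_is_i^T=0\Big\}$$
is nonempty with probability tending to one. Let $w^*$ be its element of least norm. Put $w^*=(1,\dots,1)^T$ if the set is empty or $\ell=0$.

Multiply each pair $(a_i,e_i)$ by an independent fair sign. This preserves the law of the data. It leaves $u_i$ and $a_is_i^T$ unchanged, and hence also $w^*$. Hoeffding's inequality, applied to these signs, gives
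$$\max_k\Big|\sum_iw_i^*u_is_{ik}\Big|=O_p(\sqrt{n\log n}),\qquad\Big|\sum_iw_i^*a_iu_i^T\Big|=O_p(\sqrt n). \tag{8}$$

*Step 2: the parameter.* Let the last $\ell$ rows of $\Delta$ be zero, and let its first $r+1$ rows be
$$\Big(2f(0)\sum_iw_i^*u_iu_i^T\Big)^{-1}\sum_iw_i^*u_is_i^T .$$
With probability tending to one, the matrix being inverted is at least $cnI$ and $\|S\|\le C\sqrt n$, so that $|\Delta|\le C$. By (8), $\max_k|\Delta_k|=O_p\{(\log n/n)^{1/2}\}$. Thus $\theta=\theta_0+\Delta$ lies in $\Theta(\eta_n)$ with probability tending to one. Lemma 5 gives $\|N(\Delta)\|=o_p(\sqrt n)$.

The first $r+1$ rows of $Z^T\operatorname{diag}(w^*)\{S-2f(0)Z\Delta\}$ vanish by construction. By Step 1, its other rows have norm $O_p(\sqrt n)$. Hence, by (7),
$$|Z^T\operatorname{diag}(w^*)\Psi(\theta)|=o_p(n). \tag{9}$$

*Step 3: exact weights.* Let $\Psi_i^T$ and $N_i^T$ be the rows of $\Psi(\theta)$ and $N(\Delta)$. For $\Lambda\in R^{d\times q}$ with $|\Lambda|=1$,
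$$z_i^T\Lambda\Psi_i=z_i^T\Lambda s_i-z_i^TQz_i+z_i^T\Lambda N_i,\qquad Q=2f(0)\Lambda\Delta^T .$$
Here $|Q|\le C$ and $\sum_i|z_i^T\Lambda N_i|\le R\sqrt n\,\|N(\Delta)\|=o_p(n)$. Since $\kappa>d$, Proposition 1(c) shows that, with probability tending to one,
$$\sum_i|z_i^T\Lambda\Psi_i|\ge cn\quad\text{for all }|\Lambda|=1 .$$
The left side is the support function of the convex set $\{Z^T\operatorname{diag}(v)\Psi(\theta):v\in[-1,1]^n\}$. That set therefore contains the ball of radius $cn$ about zero.

By (9), there is $v$ with $\max_i|v_i|=o_p(1)$ and $Z^T\operatorname{diag}(w^*-v)\Psi(\theta)=0$. The weights $w^*-v$ are positive with probability tending to one, which is (2). ∎

### A.7. Proof of Proposition 3

The smallest gap $g$ between design points satisfies
$$P(g>\varepsilon n^{-2})=\{1-(n-1)\varepsilon/(2n^2)\}^n\to e^{-\varepsilon/2}.$$
The expected number of pairs at distance at most $\varepsilon n^{-2}$ is at most $\varepsilon/2$. For fixed $x$, truncation at distance $1/(8n)$ and Markov's inequality give $P(\sum_i|x_i-x|^{-2}>64n^2)\le1/4$.

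Relabel the closest pair as $x_1>x_2$. With probability at least $1-e^{-\varepsilon/2}-\varepsilon/8-o(1)$ we then have
$$g\le\varepsilon n^{-2},\qquad\sum_{i>2}|x_i-x_2|^{-2}\le64n^2 .$$
This lower bound has a positive limit for small $\varepsilon$. Fix such a design. Integrating over $e_{1k}$ first,
$$P\Big(|e_{1k}-e_{2k}|\le g\max_{i>2}\frac{|e_{ik}-e_{2k}|}{|x_i-x_2|}\Big)\le g\,(128n^2)^{1/2}\le\frac{12\varepsilon}{n}.$$
So for small $\varepsilon$, with probability at least $1/2$, this event occurs for no $k$.

In that case the line through $(x_1,e_{1k})$ and $(x_2,e_{2k})$ leaves, at every $i>2$, a nonzero residual with sign $-\operatorname{sign}(e_{1k}-e_{2k})\operatorname{sign}(x_i-x_2)$. A small perturbation of the line gives any desired signs at $i=1,2$. We can thus choose $\theta$ so that every column of $\Psi(\theta)$ is $\pm\sigma$, where
$$\sigma_1=1,\qquad\sigma_2=-1,\qquad\sigma_i=-\operatorname{sign}(x_i-x_2)\quad(i>2).$$
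Along the ordered design points, $\sigma$ changes sign at least twice. So no nonzero affine function $h$ has $\sigma_ih(x_i)\ge0$ for all $i$. Therefore zero is interior to the convex hull of the vectors $\sigma_iz_i$, and (2) holds. ∎

## References

Anderson, T.W., 1951. Estimating linear restrictions on regression coefficients for multivariate normal distributions. Ann. Math. Statist. 22, 327–351.

Beck, J., Fiala, T., 1981. "Integer-making" theorems. Discrete Appl. Math. 3, 1–8.

Bentkus, V., 2005. A Lyapunov-type bound in $R^d$. Theory Probab. Appl. 49, 311–323.

Bergsma, W., Croon, M., van der Ark, L.A., 2012. The empty set and zero likelihood problems in maximum empirical likelihood estimation. Electron. J. Stat. 6, 2356–2361.

Candès, E.J., Sur, P., 2020. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Ann. Statist. 48, 27–42.

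Chang, J., Tang, C.Y., Wu, T.T., 2018. A new scope of penalized empirical likelihood with high-dimensional estimating equations. Ann. Statist. 46, 3185–3216.

Chen, J., Variyath, A.M., Abraham, B., 2008. Adjusted empirical likelihood and its properties. J. Comput. Graph. Statist. 17, 426–443.

Chen, S.X., Peng, L., Qin, Y.-L., 2009. Effects of data dimension on empirical likelihood. Biometrika 96, 711–722.

Cover, T.M., 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. 14, 326–334.

Feng, S., Lian, H., Zhu, F., 2016. Reduced rank regression with possibly non-smooth criterion functions: An empirical likelihood approach. Comput. Statist. Data Anal. 103, 139–150.

Füredi, Z., 1986. Random polytopes in the $d$-dimensional cube. Discrete Comput. Geom. 1, 315–319.

Grendár, M., Judge, G., 2009. Empty set problem of maximum empirical likelihood methods. Electron. J. Stat. 3, 1542–1555.

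Hjort, N.L., McKeague, I.W., Van Keilegom, I., 2009. Extending the scope of empirical likelihood. Ann. Statist. 37, 1079–1111.

Kashin, B.S., 1977. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41, 334–351.

Litvak, A.E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N., Vershynin, R., 2005. Euclidean embeddings in spaces of finite volume ratio via random matrices. J. Reine Angew. Math. 589, 1–19.

Misiakiewicz, T., Wen, G.G., 2026. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

Odlyzko, A.M., 1988. On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory Ser. A 47, 124–133.

Owen, A.B., 1988. Empirical likelihood ratio confidence intervals for a single functional. Biometrika 75, 237–249.

Oymak, S., Tropp, J.A., 2018. Universality laws for randomized dimension reduction, with applications. Inf. Inference 7, 337–446.

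Qin, J., Lawless, J., 1994. Empirical likelihood and general estimating equations. Ann. Statist. 22, 300–325.

Rudelson, M., Vershynin, R., 2008. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. 218, 600–633.

Tsao, M., 2004. Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. Ann. Statist. 32, 1215–1221.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Wendel, J.G., 1962. A problem in geometric probability. Math. Scand. 11, 109–111.
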